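\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Minimizing Decomposable Submodular Functions\\ with Large Supports in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many objectives in machine learning and computer vision are sums of simple submodular functions. Such sums can be minimized in almost-linear time when every summand involves a constant number of elements, but the known bounds are at least quadratic when the summands are large. We give an exact, deterministic, almost-linear time algorithm for the two standard families of large summands: concave functions of nonnegative linear functions, and submodular functions of a constant number of variables with arbitrarily many labels. We also show that black-box projection methods cannot be almost linear. Even for two simple summands on $n$ elements, every randomized algorithm that accesses them by optimizing over their base polytopes needs $\Omega((n/\log n)^{1/3})$ calls.
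\end{abstract}

\section{Introduction}

Algorithms for submodular minimization have improved steadily, and a general function on $n$ elements can now be minimized with $\widetilde O(n^2)$ evaluations and $\widetilde O(n^3)$ further operations \cite{EN26}. Minimum cuts in graphs can be found in almost-linear time \cite{CKL22,BCK23}. The functions in applications usually lie between these cases, on ground sets so large that quadratic time is already prohibitive.

We study \emph{decomposable} functions $F=\sum_{i=1}^r F_i$, where $F_i$ is a simple submodular function that depends on a subset $V_i$ of the ground set. The natural measure of size is $m=n+\sum_i|V_i|$. Two families of summands are especially common. Concave functions of nonnegative linear functions are the class for which Stobbe and Krause \cite{SK10} introduced the problem. They include region potentials, coverage functions and cardinality-based hypergraph cuts. The second family consists of the potentials of Markov random fields with many ordered labels, as in stereo and denoising. In both families $V_i$ can be very large.

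One line of work treats each summand as a black box that projects onto its base polytope \cite{JBS13,NJJ14}. Ene and Nguyen \cite{EN15} introduced random coordinate descent in this model, and their accelerated method uses $\widetilde O(n)$ projections per summand \cite{ENV17}. A second line reduces the problem to maximum flow, with an overhead polynomial in $\max_i|V_i|$ \cite{AKMSV21}. This leaves two questions. Can sums with large summands be minimized about as fast as they can be read? Can a better projection method achieve this?

{\bf Our contributions.}
We answer the first question positively for both families, and the second negatively.

Any sum of concave summands and summands of constant arity can be minimized exactly in time $m^{1+o(1)}\polylog U$, where $U$ bounds the integer data (Theorem~\ref{thm:main}). The same holds for the proximal problem, with polylogarithmic dependence on the accuracy. To our knowledge, the best previous bounds for either family were of order at least $\min\{nm,\sum_i|V_i|^2\}$. For a pairwise random field with $e$ edges and $N$ labels, our running time is almost linear in $eN$, although the tables of the potentials have $eN^2$ entries.

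In the black-box model, summands of $d$ variables need only $\widetilde O(d^4)$ projections each, however many labels the variables have (Theorem~\ref{thm:proj}). Conversely, $\widetilde\Omega(d^{1/3})$ calls per summand are necessary, even if the oracle minimizes an arbitrary objective over the base polytope (Theorem~\ref{thm:lower}). Hence no acceleration, sampling rule or preconditioner makes projection methods almost linear in general.

The exact graph representations of our summands are too large, or do not exist. We show that after subtracting any base, a summand is approximated \emph{multiplicatively} by a graph of nearly linear size, which can be found quickly. Our bounds are weakly polynomial. We do not improve the complexity of general submodular minimization, and we do not close the gap between the exponents $1/3$ and $4$.

{\bf Submodular minimization.}
The scheme of repeatedly approximating residual functions by graphs and augmenting by a maximum flow is due to Axiotis et al.\ \cite{AKMSV21}. They use a complete digraph on each $V_i$, which loses a factor $O(|V_i|^2)$, as in Devanur et al.\ \cite{DDSSS13}. Our outer loop is a variant of theirs, and the new ingredients are the two graph constructions. Cutting-plane methods use $\widetilde O(\sum_i|V_i|^2)$ evaluations and polynomial additional time \cite{DJLPY22,GLPSWY24}.

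The known exact graph reductions for concave summands use up to $\Theta(|V_i|^2)$ arcs \cite{KLT09,VBK21}. For the cardinality-based case, Kolmogorov \cite{Kol12} gave an augmenting path algorithm. Veldt, Benson and Kleinberg \cite{VBK21} gave sparse reductions that yield a $(1+\epsilon)$-approximation for nonnegative summands, with size proportional to $1/\epsilon$. Pairwise multi-label potentials are represented with $\Theta(N^2)$ arcs \cite{Ish03,SF06}, and Ajanthan et al.\ \cite{AHS16} reduced the memory needed to work with these graphs. Some submodular functions of four variables have no graph representation \cite{ZCJ09}. Our lower bound adapts the hidden-partition idea that Chakrabarty, Chen and Khanna \cite{CCK21} used for rounds of value queries.

\subsection{Preliminaries and Background}

Let $V$ be a ground set of size $n$. For $y\in\R^V$, write $y(A)=\sum_{v\in A}y_v$ and $y^-(V)=\sum_v\min\{y_v,0\}$. Write $u_+=\max\{u,0\}$. We consider the problem
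\begin{equation}
\min_{A\subseteq V}F(A),\qquad F(A)=c(A)+\sum_{i=1}^rF_i(A\cap V_i). \tag{DSM}
\end{equation}
Here $c\in\Z^V$, and each $F_i:2^{V_i}\to\Z\cup\{+\infty\}$ is submodular, with $F_i(\emptyset)=0$ and $F_i(V_i)$ finite. We use two types of summands.

A summand is \emph{concave} if $F_i(A)=\phi(w(A))$, where the weights $w_v$ are positive integers and $\phi:\{0,\dots,w(V_i)\}\to\Z$ is concave. We are given $w$ and an evaluation oracle for $\phi$.

A summand has \emph{arity $d$} if $V_i$ is partitioned into $d$ given chains $\{(a,1),\dots,(a,N_a)\}$, $1\le a\le d$, and $F_i$ is finite exactly on the sets that meet every chain in a prefix. We identify such a set with its vector $x$ of prefix lengths. Thus $F_i$ is an arbitrary submodular function on $\prod_a\{0,\dots,N_a\}$, and intersection and union become the coordinatewise minimum $\wedge$ and maximum $\vee$. Every finite submodular function on $d$ elements has arity $d$, with chains of length one.

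Let $U\ge2$ bound the absolute values of the weights, the entries of $c$ and the finite function values. An evaluation counts as one operation.

The \emph{base polyhedron} of $F_i$ is
\[
B(F_i)=\{y\in\R^{V_i}: y(A)\le F_i(A)\text{ for all }A\subseteq V_i,\ y(V_i)=F_i(V_i)\}.
\]
The marginal values along any maximal chain of sets of finite value form a base, called a \emph{greedy base}. Given bases $y^{(i)}\in B(F_i)$, the \emph{residual functions} $h_i=F_i-y^{(i)}$ are nonnegative and submodular, and they vanish at $\emptyset$ and $V_i$. With $b=c+\sum_iy^{(i)}$,
\begin{equation}\label{eq:gap}
F(A)-b^-(V)=\sum_{v\in A}(b_v)_++\sum_{v\notin A}(-b_v)_++\sum_ih_i(A\cap V_i).
\end{equation}
In particular, $b^-(V)\le\min F$. We use the following result as a subroutine.

\begin{theorem}[\cite{CKL22,BCK23}]\label{thm:flow}
In a digraph with $E$ arcs and polynomially bounded integer capacities, an integral maximum flow and a minimum cut can be computed deterministically in time $E^{1+o(1)}$.
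\end{theorem}

\section{Residual Sketch Algorithm}\label{sec:alg}

In this section we reduce (DSM) to a few maximum flow computations. The algorithm appears in Figure~\ref{fig:alg}. It maintains a base for each summand and a power of two $\Delta$ that bounds the gap $\min F-b^-(V)$.

Let $Q$ be the least power of two with $Q\ge8m^2$. Put
\[
\delta=\Delta/Q,\qquad \Theta=\{\delta,2\delta,4\delta,\dots,\Delta\},\qquad L=|\Theta|=O(\log m).
\]
Consider a capacitated digraph on $V_i\cup X$, where $X$ is a private set of auxiliary nodes. For $A\subseteq V_i$, let $g(A)$ be the minimum over $Y\subseteq X$ of the capacity leaving $A\cup Y$. We call the digraph an \emph{$\alpha$-sketch} of $h_i$ if, for all $A\subseteq V_i$,
\begin{equation}\label{eq:sketch}
g(A)\le h_i(A)\qquad\text{and}\qquad \min\{h_i(A),\Delta\}\le\alpha\, g(A)+|V_i|^2\delta .
\end{equation}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
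\underline{\bf Residual Sketch Algorithm for (DSM)}

\smallskip
Start with greedy bases $y^{(i)}$ and the least power of two $\Delta\ge2mU$. While $\Delta\ge1$:
\begin{enumerate}\itemsep0pt
\item Take the union of $\alpha$-sketches of the residual functions. Add an arc $s\to v$ of capacity $-b_v$ when $b_v<0$, and an arc $v\to t$ of capacity $b_v$ when $b_v\ge0$. Let $E$ be the number of arcs.
\item Cap all capacities at $\Delta$. Round them down to multiples of $\rho$, the largest power of two with $\rho\le\Delta/(16\alpha E)$.
\item Compute a maximum $s$--$t$ flow, of value $\nu$, and a minimum cut.
\item If $\nu\ge\Delta/(8\alpha)$, add to each $y^{(i)}_v$ the net flow leaving $v$ on the arcs of sketch $i$. Otherwise let $A$ consist of the elements of $V$ on the source side of the cut, and halve $\Delta$.
\end{enumerate}
Return $A$.
\end{minipage}}
\caption{Exact minimization from approximate sketches of the residual functions ($\alpha\ge1$).}
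\label{fig:alg}
\end{figure}

\textbf{Outline of the analysis:}
We first show that the quality of the sketches affects only the number of iterations. The main work is then to construct small sketches quickly, which we do in Sections~\ref{sec:concave} and~\ref{sec:arity}.

\begin{lemma}\label{lem:outer}
The algorithm returns a minimizer of $F$ after $O(\alpha\log(mU))$ iterations.
\end{lemma}
\begin{proof}
We show that the $y^{(i)}$ remain bases and that $\min F-b^-(V)\le\Delta$. Initially $\|b\|_1\le2mU$ and $\min F\le0$, so both statements hold.

Suppose that $\nu\ge\Delta/(8\alpha)$, and let $z^{(i)}$ be the vector added to $y^{(i)}$. Flow is conserved at auxiliary nodes. Hence $z^{(i)}(V_i)=0$, and for every $Y\subseteq X$ the number $z^{(i)}(A)$ equals the net flow leaving $A\cup Y$ in sketch $i$. Therefore $z^{(i)}(A)\le g_i(A)\le h_i(A)$, and $y^{(i)}+z^{(i)}$ is a base. Each negative $b_v$ increases by the flow on $s\to v$ and stays nonpositive, while each nonnegative $b_v$ stays nonnegative. So $b^-(V)$ increases by $\nu$. This happens at most $8\alpha$ times for each value of $\Delta$.

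Suppose that $\nu<\Delta/(8\alpha)$. No capped arc leaves the minimum cut. Its capacity before step~2 was thus at most $\nu+E\rho\le3\Delta/(16\alpha)$. By \eqref{eq:sketch},
\[
\sum_{v\in A}(b_v)_++\sum_{v\notin A}(-b_v)_++\sum_i\min\{h_i(A\cap V_i),\Delta\}
\le\frac{3\Delta}{16}+m^2\delta<\frac\Delta2 .
\]
None of the minima equals $\Delta$, so \eqref{eq:gap} gives $F(A)-b^-(V)<\Delta/2$. This justifies halving $\Delta$. The last set satisfies $F(A)<\min F+1/2$, and it is optimal by integrality.
\end{proof}

The next two theorems provide the sketches. In both, $k=|V_i|$ and the base is arbitrary.

\begin{theorem}\label{thm:concave}
Every residual function of a concave summand has a $4$-sketch with $O(kL)$ arcs. It can be built with $O(kL\log(mU))$ evaluations and operations.
\end{theorem}

\begin{theorem}\label{thm:arity}
Every residual function of a summand of arity $d$ has a $4d^2L$-sketch with $O(dkL)$ arcs. It can be built with $O(d^2L\log^2m)$ Euclidean projections onto $B(F_i)$ and $d^{O(1)}k\polylog m$ operations. For constant $d$, it can also be built with $k\polylog m$ evaluations and operations, without projections.
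\end{theorem}

Each flow problem, measured in units of $\rho$, has integer capacities $O(\alpha E)$. An iteration changes a coordinate of a base by a multiple of $\rho$ of magnitude at most $E\Delta$, so the bases have $O(\log(mU))$ bits per coordinate. Combining Lemma~\ref{lem:outer} with Theorems~\ref{thm:flow}, \ref{thm:concave} and~\ref{thm:arity} gives our two upper bounds.

\begin{theorem}\label{thm:main}
If every summand is concave or has constant arity, then (DSM) can be solved exactly and deterministically in time $m^{1+o(1)}\polylog U$, using only evaluation oracles. The algorithm computes $O(\log m\log(mU))$ maximum flows on graphs with $O(m\log m)$ arcs, and its remaining work is $m\polylog(mU)$. If all summands are concave, $O(\log(mU))$ maximum flows suffice.
\end{theorem}

\begin{theorem}\label{thm:proj}
If every summand has arity at most $d$ and is given by a projection oracle, then (DSM) can be solved exactly with $O(d^4\log^4m\log(mU))$ projections per summand and additional time $d^{O(1)}m^{1+o(1)}\polylog U$.
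\end{theorem}

In Theorem~\ref{thm:proj}, the initial greedy base also costs one projection (Appendix~\ref{app:batch}). A standard reduction, given in Appendix~\ref{app:prox}, extends Theorem~\ref{thm:main} to the proximal problem.

\begin{corollary}\label{cor:prox}
Let $F$ be finite-valued and as in Theorem~\ref{thm:main}, with Lov\'asz extension $f$. The minimizer of $f(x)+\frac12\|x\|^2$ can be computed to $\ell_\infty$-error $\epsilon\le1$ in time $m^{1+o(1)}\polylog(U/\epsilon)$.
\end{corollary}

\section{Sketches for Concave Summands}\label{sec:concave}

In this section we prove Theorem~\ref{thm:concave}. We write the residual function as a minimum, over one real parameter, of a sum of nonnegative terms. Nonnegativity lets us round each term to a power of two.

Let $h(A)=\phi(w(A))-y(A)$, where $y$ is a base. Put $W=w(V_i)$ and $t_v=y_v/w_v$. For $\beta\in\R$, define
\[
\phi^*(\beta)=\max_{0\le j\le W}\big(\phi(j)-\beta j\big),\qquad
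\psi(\beta)=\phi^*(\beta)-\sum_vw_v(t_v-\beta)_+,
\]
\[
u_v(A,\beta)=\begin{cases}w_v(\beta-t_v)_+&\text{if }v\in A,\\ w_v(t_v-\beta)_+&\text{if }v\notin A.\end{cases}
\]

\begin{lemma}\label{lem:identity}
We have $\psi\ge0$, and $\psi(\beta)=0$ when $|\beta|$ is large. Moreover,
\[
h(A)=\min_{\beta\in\R}\Big(\psi(\beta)+\sum_vu_v(A,\beta)\Big).
\]
\end{lemma}
\begin{proof}
The expression in parentheses equals $\phi^*(\beta)+\beta w(A)-y(A)$. By concavity, $\phi(j)=\min_\beta(\phi^*(\beta)+\beta j)$, with the minimum attained at any supergradient of $\phi$ at $j$. This proves the formula. For $A=\{v:t_v>\beta\}$ every $u_v$ vanishes, so $\psi(\beta)\ge h(A)\ge0$. For large positive $\beta$ we have $\psi(\beta)=\phi(0)=0$. For large negative $\beta$ we have $\psi(\beta)=\phi(W)-y(V_i)=0$.
\end{proof}

For each $v$, place \emph{markers} on the real line at $t_v$ and at $t_v\pm\theta/w_v$ for all $\theta\in\Theta$. Number the $q=k(2L+1)$ markers so that their positions satisfy $p_1\le\dots\le p_q$. Let $p_0=-\infty$, $p_{q+1}=+\infty$ and $J_\ell=[p_\ell,p_{\ell+1}]\cap\R$. The markers are the auxiliary nodes, and the arcs are as follows.
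\begin{itemize}
\item For $1\le\ell<q$, there is an arc $\ell\to\ell+1$ of infinite capacity and an arc $\ell+1\to\ell$ of capacity $\min_{J_\ell}\psi$.
\item For each $v$ and $\theta$, there is an arc from $v$ to its marker at $t_v+\theta/w_v$, and an arc to $v$ from its marker at $t_v-\theta/w_v$. Both have capacity $\theta/2$.
\end{itemize}

We now verify \eqref{eq:sketch}. In a cut of finite capacity, the markers on the source side form a set $Y_\ell=\{\ell+1,\dots,q\}$ with $0\le\ell\le q$. The arcs between markers contribute $\min_{J_\ell}\psi$ to this cut. This is also true for $\ell\in\{0,q\}$, where the minimum is zero by Lemma~\ref{lem:identity}.

Fix $A$ and $\beta\in J_\ell$, and abbreviate $u_v=u_v(A,\beta)$. Markers strictly to the left of $\beta$ are outside $Y_\ell$, and markers strictly to the right are inside. Hence the capacity $\kappa_v$ of the arcs incident to $v$ that leave $A\cup Y_\ell$ satisfies
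\[
\sum_{\theta\in\Theta,\ \theta<u_v}\frac\theta2\ \le\ \kappa_v\ \le\sum_{\theta\in\Theta,\ \theta\le u_v}\frac\theta2 .
\]
Since the scales double, this gives
\begin{equation}\label{eq:round}
\kappa_v\le u_v\qquad\text{and}\qquad\min\{u_v,\Delta\}\le4\kappa_v+\delta.
\end{equation}
First choose $\beta$ attaining $h(A)$ in Lemma~\ref{lem:identity}, and $\ell$ with $\beta\in J_\ell$. Then $g(A)\le\psi(\beta)+\sum_v\kappa_v\le h(A)$. Next choose $\ell$ attaining $g(A)$, and $\beta$ minimizing $\psi$ on $J_\ell$. By Lemma~\ref{lem:identity} and \eqref{eq:round},
\[
\min\{h(A),\Delta\}\le\psi(\beta)+\sum_v\min\{u_v,\Delta\}\le4g(A)+k\delta .
\]

It remains to compute the capacities. Let $A_\ell$ be the set of elements $v$ whose marker at $t_v$ belongs to $Y_\ell$. On $J_\ell$,
\[
\psi(\beta)=\phi^*(\beta)+\beta w(A_\ell)-y(A_\ell).
\]
The right side is convex in $\beta$. Over $\R$ it is minimized at a supergradient of $\phi$ at $w(A_\ell)$, which two evaluations provide. The point of $J_\ell$ nearest to this supergradient minimizes it over $J_\ell$. A binary search on the slopes of $\phi$ evaluates $\phi^*$ there in $O(\log(mU))$ steps. One sweep over the sorted markers gives all the sums $w(A_\ell)$ and $y(A_\ell)$, and all numbers involved are rationals of $O(\log(mU))$ bits. This proves Theorem~\ref{thm:concave}.

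\section{Sketches for Multi-label Summands}\label{sec:arity}

In this section we prove Theorem~\ref{thm:arity}. Let $h$ be a residual function on $\prod_{a=1}^d\{0,\dots,N_a\}$. Thus $h\ge0$ and $h(0)=h(N)=0$, where $N=(N_1,\dots,N_d)$.

\textbf{Outline of the analysis:}
We approximate $h$ by $d^2$ tables of exchange capacities. We then cover the large entries of each table by a sparse set of arcs, and use submodularity to show that the arcs do not overestimate any entry. Finally we find the arcs without computing the tables.

For elements $(a,i)$ and $(b,j)$ with $a\ne b$, or with $a=b$ and $j=i+1$, let
\[
e_{ab}(i,j)=\min\{h(x):x_a\ge i,\ x_b<j\}.
\]
Put $C_{ab}(x)=e_{ab}(x_a,x_b+1)$ if $x_a\ge1$ and $x_b<N_b$, and $C_{ab}(x)=0$ otherwise. The next lemma is the argument of \cite{DDSSS13,AKMSV21}, applied only to the elements at the boundary of $x$ in each chain.

\begin{lemma}\label{lem:pairs}
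For every $x$, we have $\max_{a,b}C_{ab}(x)\le h(x)\le\sum_{a,b}C_{ab}(x)$.
\end{lemma}
\begin{proof}
The first inequality holds because $x$ is feasible in the definition of $e_{ab}(x_a,x_b+1)$. For the second, choose points $x^{ab}$ with $x^{ab}_a\ge x_a$, $x^{ab}_b\le x_b$ and $h(x^{ab})=C_{ab}(x)$. In the boundary cases, take $0$ or $N$. Then $x=\bigvee_a\bigwedge_bx^{ab}$. Since $h$ is nonnegative and submodular, both $h(p\wedge q)$ and $h(p\vee q)$ are at most $h(p)+h(q)$, and the claim follows.
\end{proof}

Fix $a\ne b$ and write $e=e_{ab}$. This table is nondecreasing in $i$ and nonincreasing in $j$. For $i\le i'$ and $j\le j'$,
\begin{equation}\label{eq:monge}
e(i',j)+e(i,j')\ge e(i,j)+e(i',j'),
\end{equation}
because the meet and join of minimizers for the left side are feasible for the right side.

For each $\theta\in\Theta$ we select pairs $(i_s,J_s)$ by a staircase walk, similar to those used for shallow cuttings \cite{Mat92}. Start with $j_1=1$. As long as $j_s\le N_b$ and $e(N_a,j_s)\ge\theta$, set
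\[
i_s=\min\{i:e(i,j_s)\ge\theta\},\qquad J_s=\max\{j:e(i_s,j)\ge\theta/2\},\qquad j_{s+1}=J_s+1 .
\]
We have $J_s\ge j_s$. If the walk continues, then $e(i_s,j_{s+1})<\theta/2$, so $i_{s+1}>i_s$. Let $\mu_\theta(i,j)$ be the number of indices $s$ with $i_s\le i$ and $J_s\ge j$.

\begin{lemma}\label{lem:stairs}
For all $i,j$, we have $\frac\theta2\mu_\theta(i,j)\le e(i,j)$. If $e(i,j)\ge\theta$, then $\mu_\theta(i,j)\ge1$.
\end{lemma}
\begin{proof}
For $s<t$, apply \eqref{eq:monge} to the rows $i_{t-1}<i_t$ and the columns $J_s<j_t$:
\[
e(i_t,J_s)\ge e(i_{t-1},J_s)+e(i_t,j_t)-e(i_{t-1},j_t)\ge e(i_{t-1},J_s)+\theta/2 .
\]
Since $e(i_s,J_s)\ge\theta/2$, induction gives $e(i_t,J_s)\ge(t-s+1)\theta/2$. The indices counted by $\mu_\theta(i,j)$, if there are any, form an interval $\{s,\dots,t\}$. Monotonicity gives $e(i,j)\ge e(i_t,J_s)$, which proves the first claim.

Suppose that $e(i,j)\ge\theta$, and let $s$ be the last index with $j_s\le j$. Then $e(i,j_s)\ge\theta$, so step $s$ is executed and $i_s\le i$. By the choice of $s$ we have $j_{s+1}>j$, that is, $J_s\ge j$.
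\end{proof}

The sketch has no auxiliary nodes, and its arcs are as follows.
\begin{itemize}
\item Within each chain, there are arcs $(a,i+1)\to(a,i)$ of infinite capacity and arcs $(a,i)\to(a,i+1)$ of capacity $e_{aa}(i,i+1)/d^2$.
\item For each $a\ne b$, each $\theta\in\Theta$ and each selected pair, there is an arc $(a,i_s)\to(b,J_s)$ of capacity $\theta/(2d^2L)$.
\end{itemize}
There are $O(dkL)$ arcs. Both $g$ and $h$ are infinite on sets that are not unions of prefixes. For a label vector $x$, let $g_{ab}(x)$ be the capacity of the cut arcs from chain $a$ to chain $b$. We claim that
\[
g_{ab}(x)\le C_{ab}(x)/d^2\qquad\text{and}\qquad\min\{C_{ab}(x),\Delta\}\le4d^2L\,g_{ab}(x)+\delta .
\]
This is immediate if $a=b$, $x_a=0$ or $x_b=N_b$. Otherwise $x$ cuts exactly $\mu_\theta(x_a,x_b+1)$ arcs of scale $\theta$. Summing the first part of Lemma~\ref{lem:stairs} over the $L$ scales gives the first inequality. The second is trivial if $C_{ab}(x)<\delta$, and otherwise follows from the second part with the largest $\theta\le C_{ab}(x)$. Summing over $a,b$ and applying Lemma~\ref{lem:pairs} gives \eqref{eq:sketch} with $\alpha=4d^2L$.

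We turn to the construction. A \emph{batch} is a sequence of at most $k$ nonempty boxes $[p^1,q^1],[p^2,q^2],\dots$ with $q^\ell\le p^{\ell+1}$. To \emph{solve} it is to find the least minimizer of $h$ in each box, together with its value. The following lemma is proved in Appendix~\ref{app:batch}.

\begin{lemma}\label{lem:batch}
A batch can be solved with one projection onto the base polyhedron of the summand and $O(dk)$ operations. For constant $d$, it can also be solved with $O(k\log^{d-1}m)$ evaluations and operations.
\end{lemma}

Fix $a\ne b$ and a threshold $\theta>0$. Allow $i=0$ in the definition of $e$, so that $e(0,j)=0$. Let
\[
I_\theta(j)=\max\{i:e(i,j)<\theta\},
\]
which is nondecreasing in $j$. The staircase walk takes linear time once $I_\theta$ and $I_{\theta/2}$ are known, because $i_s=I_\theta(j_s)+1$ and $J_s=\max\{j:I_{\theta/2}(j)<i_s\}$.

\begin{lemma}\label{lem:search}
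All values of $I_\theta$ can be found by solving $O(\log^2m)$ batches. For each $a$, all values $e_{aa}(i,i+1)$ can be found by solving $O(\log m)$ batches.
\end{lemma}
\begin{proof}
Let $x(i,j)$ be the least minimizer in the definition of $e(i,j)$. These points are monotone, by the argument of Topkis \cite{Top78}. Indeed, let $(i,j)\le(i',j')$, $x=x(i,j)$ and $x'=x(i',j')$. The point $x\vee x'$ is feasible for $(i',j')$, so $h(x\vee x')\ge h(x')$ and hence $h(x\wedge x')\le h(x)$. Since $x\wedge x'$ is feasible for $(i,j)$, we get $x\le x'$.

For each processed column $j$, store $I_\theta(j)$ and the point $x^j=x(I_\theta(j),j)$. Begin with two sentinel columns: $I_\theta(0)=0$ with $x^0=0$, and $I_\theta(N_b+1)=N_a$ with $x^{N_b+1}=N$. In each round, process the middle column $j$ of every gap between consecutive processed columns $j^-<j^+$. We find $I_\theta(j)$ by binary search in $[I_\theta(j^-),I_\theta(j^+)]$. For each $i$ in this range, monotonicity shows that $x(i,j)$ is the least minimizer in the box
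\[
[x^{j^-},x^{j^+}]\cap\{x:x_a\ge i,\ x_b<j\}.
\]
The boxes of different gaps form a batch, so the searches can run together. There are $O(\log m)$ rounds, with $O(\log m)$ batches in each.

By the same argument, the least minimizer subject to $x_a=i$ is monotone in $i$. Bisecting on $i$ finds all these points with one batch per round.
\end{proof}

There are at most $d^2$ pairs of chains and $L+1$ thresholds, so $O(d^2L\log^2m)$ batches suffice. With Lemma~\ref{lem:batch}, this proves Theorem~\ref{thm:arity}.

\section{Lower Bound for Projection Methods}\label{sec:lower}

In this section we show that a polynomial dependence on the arity is unavoidable in the black-box model. An \emph{optimization oracle} for a finite-valued $F_i$ receives any lower semicontinuous objective and returns its lexicographically smallest minimizer over $B(F_i)$. One call can compute a projection in any norm, a greedy base or a function value. It can also minimize $F_i$ plus a modular function, by thresholding a Euclidean projection.

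\begin{theorem}\label{thm:lower}
Let $r$ be even and let $d$ be sufficiently large. Suppose that a randomized algorithm solves (DSM) with probability at least $2/3$, given $c$ and optimization oracles for $r$ summands with $|V_i|\le d$. Then it makes $\Omega\big(r(d/\log d)^{1/3}\big)$ calls on some instance. This holds even when $U\le d$ and each summand is the minimum cut function of a tree of depth two.
\end{theorem}

Such summands are simple: dynamic programming minimizes them, plus any modular function, in linear time. If the trees are disclosed, the whole instance is a minimum cut problem with $O(m)$ edges. The difficulty is thus caused entirely by black-box access.

We first treat two summands. Set
\[
T=\Big\lfloor\tfrac1{12}\big(d/(200\ln d)\big)^{1/3}\Big\rfloor,\qquad K=12T,\qquad s=\lfloor d/K\rfloor,\qquad\tau=\big\lceil8\sqrt{s\ln d}\,\big\rceil .
\]
Since $\tau\le9\sqrt{s\ln d}$ and $s\ge d/(2K)$, we have $K\tau\le s$.

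Let $V$ have $Ks$ elements. For a partition $\mathcal G$ of $V$ into \emph{groups}, form a tree by joining each element to a node for its group with capacity $1$, and each group node to a root with capacity $\tau$. Let $F_{\mathcal G}(A)$ be the minimum capacity of an edge set separating $A$ from $V\setminus A$. This function is submodular, as a partial minimum of a cut function. Its base polytope is
\begin{equation}\label{eq:tree}
B(F_{\mathcal G})=\{y\in[-1,1]^V: y(V)=0,\ |y(G)|\le\tau\text{ for all }G\in\mathcal G\}.
\end{equation}
Indeed, cutting single edges shows that these constraints are necessary. A vector satisfying them is the demand of a feasible flow in the tree, so they are also sufficient.

Partition $V$ uniformly at random into \emph{layers} $P_1,\dots,P_K$ of size $s$. Let $P_0=P_{K+1}=\emptyset$ and $G_j=P_j\cup P_{j+1}$ for $0\le j\le K$. In the \emph{intact} instance, $F_1$ uses the groups $G_j$ with $j$ even and $F_2$ uses those with $j$ odd. In the \emph{broken} instance, $G_{K/2}$ is split into its two layers. In both, $c=\one_{P_K}-\one_{P_1}$.

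\begin{lemma}\label{lem:cases}
The minimum is zero in the intact instance and negative in the broken instance.
\end{lemma}
\begin{proof}
Sum the vectors $\one_{P_j}-\one_{P_{j+1}}$, $1\le j<K$, separately over even and odd $j$. By \eqref{eq:tree}, this gives bases $y^{(1)},y^{(2)}$ of the intact instance with $c+y^{(1)}+y^{(2)}=0$. Hence $F\ge0=F(\emptyset)$. In the broken instance, $A=P_1\cup\dots\cup P_{K/2}$ is a union of groups of each summand, and it contains $K/2+1$ groups in total. So $F(A)\le(K/2+1)\tau-s<0$.
\end{proof}

\begin{lemma}\label{lem:hide}
If the instance is intact or broken with equal probability, an algorithm making at most $T$ calls identifies the case with probability at most $1/2+2d^{-2}$.
\end{lemma}
\begin{proof}
Fix the algorithm's coins. Let $\mathcal K_t$ be the list of the first $t$ and the last $t$ layers. Consider a simulation that answers call $t$ over a relaxation of \eqref{eq:tree}, which keeps the constraint $|y(G)|\le\tau$ only for groups containing a layer of $\mathcal K_t$. These groups consist of layers of $\mathcal K_{t+1}$. The vector $c$ is determined by $\mathcal K_1$, so by induction call $t$ is determined by $\mathcal K_t$. Since $T+1<K/2$, the simulation is identical in the two cases.

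If the simulated answer $y$ lies in the true polytope, it is also the true answer. We bound the probability that it does not. Condition on $\mathcal K_t$, which fixes the call, and let $R$ be the union of the groups whose constraints were dropped. Condition further on all layers outside $R$. Now $y$ is fixed, while the layers inside $R$ form a uniformly random partition of $R$.

At most $2t$ groups lie outside $R$, and $y(V)=0$, so $|y(R)|\le2T\tau$. Also $|R|\ge(K-2T-2)s\ge8Ts$. A dropped group $G$ is a uniformly random subset of $R$ of size $s$ or $2s$, and therefore
\[
|\mathbb E\,y(G)|\le\frac{2s}{8Ts}\cdot2T\tau=\frac\tau2 .
\]
Hoeffding's inequality for sampling without replacement \cite{Hoe63} says that a sum of $\ell$ samples from a population in $[-1,1]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(2\ell)}$. Hence
\[
\Pr[\,|y(G)|>\tau\,]\le2e^{-\tau^2/(16s)}\le2d^{-4}.
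\]
By a union bound over calls and groups, in either case the real execution equals the simulation with probability at least $1-2d^{-2}$.
\end{proof}

Now we prove Theorem~\ref{thm:lower}. Take $r/2$ independent copies of this random instance on disjoint ground sets. Suppose that an algorithm succeeds with probability $2/3$ using at most $rT/100$ calls. Given a single random instance, place it at a uniformly random position, generate the other copies, and run the algorithm. The position is independent of the combined input, so the given copy receives at most $T/50$ calls in expectation. Abort if it is about to receive more than $T-2$ calls. For $T\ge4$, this has probability at most $1/25$.

A global minimizer restricts to a minimizer of the given copy. Two further calls evaluate it, and Lemma~\ref{lem:cases} then identifies the case. This succeeds with probability at least $2/3-1/25>0.6$ using at most $T$ calls, which contradicts Lemma~\ref{lem:hide}.

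\appendix

\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

Let $h=F_i-y$. Since $B(h)=B(F_i)-y$, one call projects onto $B(h)$. A set $A$ is \emph{tight} for $z$ if $z(A)=h(A)$. We use two standard facts from \cite{Fuj05}, which hold for submodular functions on distributive lattices.
\begin{enumerate}
\item Let $\emptyset=Z_0\subset\dots\subset Z_t=V_i$ be sets of finite value. The face of $B(h)$ on which they are tight is the product of the base polyhedra of the minors $A\mapsto h(Z_{\ell-1}\cup A)-h(Z_{\ell-1})$ on $D_\ell=Z_\ell\setminus Z_{\ell-1}$.
\item If $z$ is the minimum-norm point of a base polyhedron, then every set $\{v:z_v\le\lambda\}$ is tight for $z$.
\end{enumerate}
Let the $Z_\ell$ be the distinct endpoints of the boxes, together with $\emptyset$ and $V_i$. Each box is then a single $Z_\ell$ or an interval $[Z_{\ell-1},Z_\ell]$. Let $z$ be the minimum-norm point of the corresponding face. By the two facts, all sets
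\begin{equation}\label{eq:tight}
Z_{\ell-1}\cup\{v\in D_\ell:z_v\le\lambda\}
\end{equation}
are tight. Since $h(A)\ge z(A)$ for every $A$, the least minimizer on $[Z_{\ell-1},Z_\ell]$ is $Z_{\ell-1}\cup\{v\in D_\ell:z_v<0\}$. Its value, and each $h(Z_\ell)$, can be read from $z$.

The face contains a greedy base, so $\|z\|_\infty\le\|z\|_2\le k(2U+\|y\|_\infty)$. Take $\Lambda$ larger than twice this bound, and put $u=\Lambda\sum_\ell\one_{Z_\ell}$. The superlevel sets of $u-z$ have the form \eqref{eq:tight}, so they are tight. Thus $z$ maximizes $\langle u-z,\cdot\rangle$ over $B(h)$, which says that $z$ is the projection of $u$. This proves the first claim. The argument does not use $h\ge0$, and with $y=0$ and a maximal chain it returns a greedy base of $F_i$.

For the second claim we use monotone divide and conquer \cite{AP88}. Prefix sums of $y$ let us evaluate $h$ with one evaluation and $O(d)$ operations. We show by induction on $j$ that a box with $j$ free coordinates and total side length $\sigma$ costs $O((\sigma+1)\log^{j-1}m)$. For $j=1$, scan the box. For $j>1$, slice along one free coordinate. The least minimizers of the slices are monotone, as in Lemma~\ref{lem:search}, so bisection finds them all in $O(\log m)$ rounds. Each round solves at most $\sigma+1$ boxes with $j-1$ free coordinates, whose side lengths sum to at most $\sigma$. The first slice of minimum value contains the least minimizer of the box. Finally, a batch has at most $k$ boxes and their side lengths sum to at most $k$.

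\section{Proofs omitted from Section~\ref{sec:alg}}\label{app:prox}

We prove Corollary~\ref{cor:prox} by bisection on the threshold, following Hochbaum \cite{Hoc01}. Let $x^*$ be the proximal solution. Every minimizer $A$ of $F(A)+\lambda|A|$ satisfies
\begin{equation}\label{eq:levels}
\{v:x^*_v>\lambda\}\subseteq A\subseteq\{v:x^*_v\ge\lambda\},
\end{equation}
and $-x^*\in B(F)$ \cite[Chapter~8]{Bach13}. In particular, $\|x^*\|_\infty\le2mU$.

We maintain a partition of $V$ into blocks $Z'\setminus Z$ given by a chain of sets. Each block has an interval $[\lambda^-,\lambda^+]$ such that $Z$ is a minimizer for $\lambda^+$ and $Z'$ is a minimizer for $\lambda^-$. By \eqref{eq:levels}, the interval contains $x^*_v$ for every $v$ in the block. We start with one block and the interval $[-3mU,3mU]$.

By \eqref{eq:levels}, every minimizer for the midpoint of the interval lies between $Z$ and $Z'$. We find one by minimizing the minor on the block, and use it to split the block and its interval. Minors of concave summands are concave, and taking minors does not increase the arity. The minors on all blocks together have total support size at most $m$. After scaling to integers, one application of Theorem~\ref{thm:main} therefore halves every interval. After $O(\log(mU/\epsilon))$ rounds, all intervals have length at most $\epsilon$.

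\end{document}
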